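\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\vmin}{vmin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Triality of Dynamic Programs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A min-plus dynamic program can be recorded as a graph, as a tropical polynomial, or as a polyhedron. Lim and Yoshida showed that the three records form isomorphic semirings, both formally and up to equality of the computed function. We give a short, self-contained proof of their theorem. It has one lemma and quotes no result from convex or tropical geometry. Its only analytic step is to choose the point of a polytope nearest the origin. We make the vertical unit vector a generator of that polytope, so that the nearest point always yields an input separating a given monomial from a given polynomial. Infinite inputs and the empty polynomial are covered.
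\end{abstract}

\section{Introduction}\label{sec:intro}

Two dynamic programs can compare different candidate solutions and still return the same value on every input. A description of what a program computes must therefore say which candidates matter. In their study of length generalization, \citet[Theorem~1]{lim2026} answer this with a \emph{triality}: two-terminal DAGs, tropical polynomials, and their geometric counterparts form one semiring at the formal level, and one quotient semiring at the level of functions. Their proof passes through five auxiliary statements. It takes the calculus of support functions from \citet{rockafellar1970}, and it takes the central fact, that function and polyhedron determine each other, from \citet{joswig2021}.

The geometry has a long history. \citet{iwano1990} solve path problems in a semiring of convex polygons, and \citet{joo2014} obtain semirings of polytopes as quotients of polynomial semirings. Three works are closest to the argument given here. \citet[Lemma~1.3]{vigeland2007} observes that two convex-hull identities make the extended Newton polyhedron a homomorphic image of the polynomial. \citet[\S4.3]{hertrich2021} describe that polyhedron as the set of affine functions bounding the polynomial. \citet[\S6]{jukna2020} use Farkas' lemma to relate the function of a tropical circuit to the convex hull of the vectors it produces.

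We ask two questions: (1) Which part of the triality is more than bookkeeping? (2) How little is needed to prove that part from scratch? After stating the theorem (Section~\ref{sec:triality}), we isolate one membership test and explain which steps of the usual arguments its proof avoids (Section~\ref{sec:membership}). Appendices~\ref{app:membership} and~\ref{app:triality} contain the whole proof.

The ingredients are classical, and our contribution is the shorter route through them. The membership test is a form of the theorem of the alternative for strict inequalities \citep{carver1922}. Choosing a nearest point is the textbook proof of the theorem of \citet{gordan1873}. Adjoining unit vectors to control the signs of a separating normal is a device from the proof of the minimax theorem in \citet{vnm1944}. We use Vigeland's two identities, and we decompose paths as Lim and Yoshida do.

\section{The triality: six semirings, two levels}\label{sec:triality}

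Let $\T=\R\cup\{+\infty\}$, with $a\oplus b=\min(a,b)$ and $a\odot b=a+b$. Write $\mathcal P_d$ for the set of \emph{formal tropical polynomials} $f=\bigoplus_\alpha c_\alpha\odot x^{\odot\alpha}$, where $\alpha\in\Z_{\ge0}^d$, $c_\alpha\in\T$, and only finitely many $c_\alpha$ are finite. They are added and multiplied by the usual rules for polynomials. The \emph{lifted support} of $f$ is $\hat S(f)=\{(\alpha,c_\alpha):c_\alpha<+\infty\}$. It belongs to $\mathcal L_d$, the family of finite subsets of $\Z_{\ge0}^d\times\R$ in which no two points share an exponent. The operations on $\mathcal L_d$ are $\vmin(S\cup T)$ and $\vmin(S+T)$, where $+$ is Minkowski addition and $\vmin$ retains the lowest point over each exponent.

We read a point $p=(\alpha,c)\in\R_{\ge0}^d\times\R$ as the function $p(x)=c+\langle\alpha,x\rangle$ on $\T^d$. Here $0\cdot(+\infty)=0$, in agreement with $x_i^{\odot0}=0$. Put $e=e_{d+1}$ and $R=\R_{\ge0}\,e$. The \emph{function} and the \emph{extended Newton polyhedron} of $f$ are
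\[
  \bar f(x)=\min_{q\in\hat S(f)}q(x),
  \qquad
  \Gamma(f)=\conv\hat S(f)+R .
\]
The empty polynomial has $\bar f=+\infty$ and $\Gamma(f)=\emptyset$. Let $\mathcal F_d$ be the set of all functions $\bar f:\T^d\to\T$, under pointwise minimum and sum. Let $\mathcal E_d$ be the set of all polyhedra $\Gamma(f)$, under $\conv(\cdot\cup\cdot)$ and Minkowski addition.

A \emph{two-terminal DAG} $G$ is a finite acyclic directed multigraph with vertices $s\ne z$ such that the $s$--$z$ paths cover all vertices. Each edge $a$ has a weight $w_a$, which is a variable or a constant in $\T$; allowing arbitrary monomials changes nothing below. The \emph{path polynomial} is $f_G=\bigoplus_{\pi:s\to z}\bigodot_{a\in\pi}w_a$. The sum $A\|B$ glues source to source and sink to sink, and the product $A;B$ glues the sink of $A$ to the source of $B$. Finally, $G\approx_{\mathrm f}H$ means $\hat S(f_G)=\hat S(f_H)$, and $G\approx_{\mathrm v}H$ means $\bar f_G=\bar f_H$.

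\begin{theorem}[\citealp{lim2026}]\label{thm:triality}
With these operations, each of the six sets below is a commutative idempotent semiring. The four horizontal arrows are isomorphisms, the three vertical arrows are surjective homomorphisms, and both squares commute.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{ccccc}
\mathrm{DAGs}/{\approx_{\mathrm f}}
  & \xrightarrow{\quad[G]\mapsto f_G\quad} & \mathcal P_d
  & \xrightarrow{\quad f\mapsto\hat S(f)\quad} & \mathcal L_d\\
\Big\downarrow\mathrlap{\scriptstyle[G]_{\mathrm f}\mapsto[G]_{\mathrm v}}
  && \Big\downarrow\mathrlap{\scriptstyle f\mapsto\bar f}
  && \Big\downarrow\mathrlap{\scriptstyle S\mapsto\conv S+R}\\
\mathrm{DAGs}/{\approx_{\mathrm v}}
  & \xrightarrow{\quad[G]\mapsto\bar f_G\quad} & \mathcal F_d
  & \xrightarrow{\quad\bar f\mapsto\Gamma(f)\quad} & \mathcal E_d
\end{array}
\]
\end{theorem}

Appendix~\ref{app:triality} gives the proof. Once the operations have been matched, all that remains is to see that $f\mapsto\bar f$ and $f\mapsto\Gamma(f)$ identify the same polynomials.

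\section{A membership test from one nearest point}\label{sec:membership}

The following formula recovers the polyhedron from the function.

\begin{lemma}\label{lem:membership}
For every $f\in\mathcal P_d$,
\begin{equation}\label{eq:membership}
  \Gamma(f)=\bigl\{\,p\in\R_{\ge0}^d\times\R \;:\; p(x)\ge\bar f(x)\text{ for all }x\in\T^d\,\bigr\}.
\end{equation}
Consequently, $\bar f=\bar g$ if and only if $\Gamma(f)=\Gamma(g)$.
\end{lemma}

The task, carried out in Appendix~\ref{app:membership}, is to turn a point $p\notin\Gamma(f)$ into an input $x$ with $p(x)<\bar f(x)$.

\paragraph{What is avoided.}
The usual argument separates $p$ from the unbounded set $\Gamma(f)$. Written out, it sets aside the empty case, checks that $\Gamma(f)$ is closed, and proves a separation theorem. It then needs a perturbation or a limit, because the separating hyperplane may be vertical, and only a normal proportional to $(x,1)$ names an input. The route through Farkas' lemma moves the work into that lemma, whose geometric proof requires that finitely generated cones be closed \citep{kager2022}. We instead take the point nearest the origin in
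\[
  K=\conv\bigl(\{e\}\cup(\hat S(f)-p)\bigr).
\]
This set is nonempty and compact by construction, and the generator $e$ forces its nearest point to be a positive multiple of some $(x,1)$. Only the nearest-point step of the usual argument survives.

\begin{example}
Let $f=\min(0,2x)$ and $p=(3,0)$. The point of $\Gamma(f)=[0,2]\times\R_{\ge0}$ nearest to $p$ is $(2,0)$, and the resulting normal $(-1,0)$ names no input. The point of $K=\conv\{(0,1),(-3,0),(-1,0)\}$ nearest the origin is $\tfrac12(-1,1)$. It names $x=-1$, where $p(x)=-3<-2=\bar f(x)$.
\end{example}

\paragraph{What remains.}
Some separation argument is to be expected, because Theorem~\ref{thm:triality} contains Gordan's theorem for integer vectors. Indeed, let $A\subset\Z^d$ be finite with $0\notin\conv A$. Choose $\beta\in\Z_{\ge0}^d$ with $A+\beta\subset\Z_{\ge0}^d$, and put $f=\bigoplus_{a\in A}x^{\odot(a+\beta)}$. Then $f$ and $f\oplus x^{\odot\beta}$ have different polyhedra, hence different functions. So some $x\in\T^d$ satisfies $\langle\beta,x\rangle<\langle a+\beta,x\rangle$ for all $a\in A$. Replacing its infinite coordinates by a large real number gives a real $x$ with $\langle a,x\rangle>0$ for all $a\in A$.

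\section{Conclusion}\label{sec:conclusion}

The triality follows from a decomposition of paths, two convex-hull identities, and one nearest point. Lower faces, polyhedral duality, and the calculus of support functions are not needed. The proof also supplies witnesses: when two DAGs have different polyhedra, some monomial of one lies outside the polyhedron of the other, and the nearest point gives a real input on which their values differ.

\appendix

\section{\texorpdfstring{Proof of the membership test (Lemma~\ref{lem:membership})}{Proof of the membership test}}\label{app:membership}

\begin{proof}
Write $S=\hat S(f)$. Note that $S\subseteq\Gamma(f)\subseteq\R_{\ge0}^d\times\R$, and fix $p\in\R_{\ge0}^d\times\R$.

\emph{Points inside.} Suppose $p=\sum\lambda_q q+te$, with $t\ge0$ and positive weights $\lambda_q$ of sum $1$ on some points $q\in S$. For $x\in\T^d$,
\[
  p(x)=\sum\lambda_q\,q(x)+t\ge\bar f(x).
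\]
The equality holds at infinite inputs too: exponents are nonnegative, so $p$ involves a variable exactly when one of these $q$ does.

\emph{Points outside.} Suppose $p\notin\Gamma(f)$, and let $K=\conv(\{e\}\cup(S-p))$. Then $0\notin K$. Otherwise some convex combination $\mu e+\sum\lambda_q(q-p)$ vanishes. Since $e\ne0$, we have $\lambda=\sum\lambda_q>0$, and so $p=\sum(\lambda_q/\lambda)q+(\mu/\lambda)e\in\Gamma(f)$.

Let $w$ be a point of least Euclidean norm in the nonempty compact set $K$. For $k\in K$, the function $t\mapsto|w+t(k-w)|^2$ on $[0,1]$ is least at $t=0$. Its derivative there is nonnegative, so
\[
  \langle w,k\rangle\ge|w|^2>0 .
\]
Taking $k=e$ shows that $w$ is a positive multiple of $(x,1)$ for some $x\in\R^d$. Taking $k=q-p$ then gives $q(x)>p(x)$ for each of the finitely many $q\in S$. Hence $\bar f(x)>p(x)$, which proves~\eqref{eq:membership}.

\emph{Consequence.} If $\bar f=\bar g$, then \eqref{eq:membership} gives $\Gamma(f)=\Gamma(g)$. If $\Gamma(f)=\Gamma(g)$, then $\hat S(g)\subseteq\Gamma(f)$, so \eqref{eq:membership} gives $\bar g\ge\bar f$. By symmetry, $\bar f\ge\bar g$.
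\end{proof}

\section{\texorpdfstring{Proof of the triality (Theorem~\ref{thm:triality})}{Proof of the triality}}\label{app:triality}

\begin{proof}
\emph{(1) Formal row.} The map $\hat S:\mathcal P_d\to\mathcal L_d$ is a bijection, and the operations of $\mathcal L_d$ are the rules for adding and multiplying polynomials, written on points. Put $U(f)=\hat S(f)+R$. Since $\vmin(S)+R=S+R$ for finite $S$, and $R+R=R$,
\begin{equation}\label{eq:U}
  U(f\oplus g)=U(f)\cup U(g),\qquad U(f\odot g)=U(f)+U(g).
\end{equation}
As $U$ is injective, $\mathcal P_d\cong\mathcal L_d$ inherits the laws of a commutative idempotent semiring from union and Minkowski addition. The identities correspond to $U(+\infty)=\emptyset$ and $U(0)=R$.

An $s$--$z$ path of $A\|B$ is a path of $A$ or a path of $B$. An $s$--$z$ path of $A;B$ is a path of $A$ followed by a path of $B$. Thus $f_{A\|B}=f_A\oplus f_B$ and $f_{A;B}=f_A\odot f_B$. One-edge graphs give all constants and variables, which generate $\mathcal P_d$. So $G\mapsto f_G$ is an operation-preserving surjection, and its fibers are the $\approx_{\mathrm f}$-classes. The operations are therefore well defined on classes, and $\mathrm{DAGs}/{\approx_{\mathrm f}}\cong\mathcal P_d$.

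\emph{(2) Function row.} Any sets $X,Y\subseteq\R^{d+1}$ satisfy
\[
  \conv(X\cup Y)=\conv(\conv X\cup\conv Y),\qquad
  \conv(X+Y)=\conv X+\conv Y .
\]
The first identity holds because a convex set containing $X$ and $Y$ contains their hulls. In the second, the right side is convex and contains $X+Y$. It lies in the left side because convex combinations satisfy $\sum_i\lambda_ip_i+\sum_j\mu_jq_j=\sum_{i,j}\lambda_i\mu_j(p_i+q_j)$. In particular $\Gamma(f)=\conv U(f)$, and taking hulls in~\eqref{eq:U} gives
\[
  \Gamma(f\oplus g)=\conv\bigl(\Gamma(f)\cup\Gamma(g)\bigr),\qquad
  \Gamma(f\odot g)=\Gamma(f)+\Gamma(g).
\]
Evaluation $f\mapsto\bar f$ also preserves both operations, by the semiring laws of $\T$. Thus $\mathcal F_d$ and $\mathcal E_d$ are homomorphic images of $\mathcal P_d$, hence commutative idempotent semirings. The two homomorphisms have the same fibers by Lemma~\ref{lem:membership}, so $\bar f\mapsto\Gamma(f)$ is a well-defined isomorphism. The map $G\mapsto\bar f_G$ is an operation-preserving surjection whose fibers are the $\approx_{\mathrm v}$-classes, so $\mathrm{DAGs}/{\approx_{\mathrm v}}\cong\mathcal F_d$ as in~(1).

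\emph{(3) Squares.} The left vertical arrow is well defined because $f_G$ determines $\bar f_G$. Both routes around the left square send $[G]_{\mathrm f}$ to $\bar f_G$, and both routes around the right square send $f$ to $\Gamma(f)$. The middle vertical arrow is a surjective homomorphism. So are the outer two, since they are its composites with isomorphisms.
\end{proof}

\end{document}
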